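# THE EXACT PRICE OF CONVEX SURROGATES: JOINT ESTIMATION AND PREDICTION ON ARBITRARY BOUNDED-DEGREE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convex surrogate to the cumulant generating function allows a coupled mixture of Gaussians to be fitted, and then used for prediction, on a graph with cycles. We determine how close such methods can come to the Bayes optimum on every sequence of bounded-degree graphs. Consider the best surrogate representable by a semidefinite program of order $\exp(\tilde O(k))$, with the best parameters, right or wrong. Its worst-case increase in mean-squared error, averaged over the signal-to-noise ratio, is asymptotically equal to $\Gamma\omega$. Here $\Gamma$ is the value of knowing the mixture label at one node, and $\omega$ is the largest fraction of nodes inducing a subgraph in which all sets of size $\tilde O(k)$ expand. An inconsistent moment-matching estimator attains this value, uniformly over coupling strengths. The converse is unconditional and holds graph by graph. In particular, convex surrogates approach the Bayes optimum for all models exactly when the graph can be cut into small pieces by removing a small fraction of its edges.

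## I. INTRODUCTION

Gaussian mixtures coupled by a graph are a standard model for signals such as wavelet coefficients [1]. Once the graph has cycles, both fitting and prediction are intractable in general. Wainwright [2], [3] proposed using a single convex surrogate, such as the tree-reweighted approximation [4], for both steps. The fitted model is then wrong even with infinite data, but it may predict well. His bound on the increase in mean-squared error (MSE) vanishes at very low and very high signal-to-noise ratio (SNR). In between, it depends on a discrepancy between Hessians that need not be small.

This leaves open how far the approach can go. On a given graph, can a better surrogate or a better wrong model remove the loss? If not, how much must remain?

We answer both questions for all bounded-degree graphs. Each graph splits into a part that can be cut cheaply into small blocks and a part that expands. On the first part, a wrong model with independent blocks is nearly Bayes optimal. On the second, whatever its shape, there is a model for which no small surrogate improves on ignoring the graph. The two bounds match, including the constant.

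For exact inference, treewidth is the governing parameter under suitable hypotheses [5]. Cutting a graph into small pieces is a classical route to approximate optimization [6] and inference [7]. Romero, Wrochna and Živný [8] raise the question of whether such decompositions are also necessary for approximate constraint satisfaction. The closest work on prediction is by El Alaoui and Montanari [9]. They show that local algorithms are optimal on amenable graphs at almost every level of side information, and contrast this with random regular graphs. Our upper bound is a quantitative version of their principle. Our main contribution is the converse for *every* graph, and the resulting exact formula.

The converse belongs to the theory of lower bounds for linear and semidefinite formulations [10], [11]. Exponential semidefinite bounds were recently obtained for matching and for constraint satisfaction [12]–[14], and bounded independence is used for this purpose in [14]. We do not claim that principle as new. We need a form of it in which the order of independence may be far smaller than the number of variables, and we prove that form directly.

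## II. BACKGROUND

**Model:** Fix $K\ge2$ distinct Gaussian components $\mathcal N(\nu_j,\sigma_j^2)$ with $\sigma_j>0$. The letter $C$ denotes constants depending only on these components. Let $G=(V,E)$ have $N$ nodes and maximum degree at most $\Delta\ge2$. A *model with $m$ states* is a Markov random field

$$p(x)\propto\exp\Big\{\sum_{v\in V}\theta_v(x_v)+\sum_{(u,v)\in E}\theta_{uv}(x_u,x_v)\Big\}$$

on $\{0,\dots,m-1\}^V$, together with a map from states to components. Several states may share a component. Let $\xi_v$ be the component of $X_v$. Given $X$, the variables $Z_v$ are drawn independently from the components $\xi_v$. We observe

$$Y=\alpha Z+\sqrt{1-\alpha^2}\,W,\qquad W\sim\mathcal N(0,I),\quad\alpha\in(0,1).$$

Let $\gamma_j(y)$ be the log density of $Y_v$ given $\xi_v=j$, which is quadratic in $y$. Then

$$z_j(y):=\mathbb E[Z_v\mid Y_v=y,\xi_v=j]=\frac{y+(1-\alpha^2)\gamma_j'(y)}{\alpha}.\tag{1}$$

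This function is affine, and $|z_j(y)|\le C(1+|y|)$ uniformly in $\alpha$.

**Prediction:** A *surrogate* is a convex function $B:(\mathbb R^K)^V\to\mathbb R$ whose subgradients $\tau=(\tau_v)$ consist of probability vectors. Given $y$, it takes a measurably chosen subgradient $\tau$ at the point $(\gamma(y_v))_{v\in V}$ and predicts

$$\hat z_v=\sum_j\tau_{v,j}\,z_j(y_v).$$

The fitted parameters are absorbed into $B$. The method of [2] has $B(h)=C_\rho(\hat\theta+h)$, where $C_\rho$ is the tree-reweighted surrogate. The Bayes predictor has $B(h)=A(\theta+h)$, where $A$ is the cumulant generating function. Let $\mathrm{MSE}_B(\alpha)$ and $\mathrm{MSE}_*(\alpha)$ be the errors per node of $B$ and of the Bayes predictor. Our loss is the area between these curves:

$$\mathcal I(B):=\int_0^1\big[\mathrm{MSE}_B(\alpha)-\mathrm{MSE}_*(\alpha)\big]\,d\alpha .$$

**Size of a surrogate:** A *program of order $r$* is a finite-valued function

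$$F(h)=\sup_{M\in\mathcal S}\big\{a(M)+\langle\tau(M),h\rangle\big\}.\tag{2}$$

Here $\mathcal S$ is an affine section of the cone of $r\times r$ positive semidefinite (PSD) matrices, the maps $a$ and $\tau$ are affine, and each $\tau_v(M)$ is a probability vector for $M\in\mathcal S$. The coefficients are arbitrary real numbers. Linear programs are a special case. A surrogate has *size at most $r$* if $\sup_h|B(h)-F(h)|\le1$ for some program of order at most $r$.

On $0\le a\le b\le1$, the function $-a\log(a/b)$ is within $\kappa$ of a minimum of $\lceil1/\kappa\rceil$ tangent planes. Hence the tree-reweighted surrogate has polynomial size. So does any relaxation with polynomially many linear or semidefinite constraints, of polynomial order, whose entropy is a polynomially bounded nonnegative combination of local conditional entropies. This includes exact inference in any wrong model, with any latent variables, that has a junction tree of polynomial size.

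**Two parameters:** Consider one node whose label $\xi$ has law $\pi$. Put $z_\pi(y)=\mathbb E[Z\mid Y=y]$, and let $\mathrm{MSE}_\pi(\alpha)$ be the error of this predictor. Revealing $\xi$ lowers the error by

$$g(\pi,\alpha):=\mathbb E\big(z_\xi(Y)-z_\pi(Y)\big)^2 .$$

The integral of $g$ over $\alpha$ is continuous in $\pi$, and we set

$$\Gamma:=\max_\pi\int_0^1g(\pi,\alpha)\,d\alpha>0 .$$

Call $U\subseteq V$ *$(k,\delta)$-expanding* if every $S\subseteq U$ with $|S|\le k$ has at least $\delta|S|$ edges to $U\setminus S$. The empty set qualifies. Define

$$\omega(G;k,\delta):=\max\{|U|/N:\ U\text{ is }(k,\delta)\text{-expanding}\}.$$

## III. PROPOSED APPROACH

The following method uses $n$ i.i.d. labelled samples.

**Algorithm for joint estimation and prediction:**

1) Start with $U=V$. While some $S\subseteq U$ with $|S|\le k$ has fewer than $\delta|S|$ edges to $U\setminus S$, declare $S$ a block and remove it from $U$. Make each remaining node a block by itself.

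2) For each block $P$, estimate the law of $\xi_P$ by
$$q_P(a)=\frac{1+\#\{\text{samples with }\xi_P=a\}}{n+K^{|P|}}.$$

3) Predict with the surrogate
$$\hat B(h)=\sum_P\log\sum_a q_P(a)\exp\Big\{\sum_{v\in P}h_{v,a_v}\Big\}.$$

Step 1 need only examine connected sets, so the running time is polynomial in $N$, $n$ and $(\Delta K)^k$. The variational formula for each logarithm shows that $\hat B$ has size $O(N^2K^{2k})$. Apart from the added pseudocounts, Step 2 is moment matching for this surrogate. It is inconsistent, since it declares the blocks independent however strongly they are coupled.

## IV. THEORETICAL GUARANTEES

**Bounded independence:** A law $\mu$ on strings of signs is *$t$-wise independent* if any $t$ coordinates are independent and uniform. We write $\mathbb E_0$ for expectation under the uniform law.

**Proposition 1.** *For each integer $\ell\ge1$ and each $\kappa\in(0,1)$ there is a constant $C'$ with the following property. Let $F$ be a program of order $r$, and put $L=2+\log r$. For $x=(x_v)_{v\in V}$ with $x_v\in\{\pm1\}^\ell$, let $h(x)=(h_v(x_v))_v$, where $\|h_v(x_v)\|_\infty\le w_v$. If $\mu$ is $t$-wise independent and $t\ge C'L\log^2L$, then*

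$$\big|\mathbb E_\mu F(h(x))-\mathbb E_0F(h(x))\big|\le\kappa\sum_vw_v .$$

**Bounds on performance:** The same graph parameter controls both directions.

**Theorem 1.** *(a) For every $G$, $k$, $\delta$ and every model on $G$ with $m$ states, the method of Section III satisfies*

$$\mathbb E\,\mathcal I(\hat B)\le\Gamma\,\omega(G;k,\delta)+C\sqrt{\delta\log m+K^k/n}.$$

*(b) For all $\delta,\varepsilon>0$ there are $m,\beta,k_0$ and $c>0$, depending only on $\delta,\varepsilon,\Delta$ and the components, with the following property. For every $G$ of maximum degree at most $\Delta$ and every $k\ge k_0$, there is a model on $G$ with $m$ states and potentials bounded by $\beta$ such that*

$$\mathcal I(B)\ge\Gamma\,\omega(G;k,\delta)-\varepsilon$$

*for every surrogate $B$ of size at most $\exp(ck/\log^2k)$. The bound also holds if $B$ is only within $cN$, uniformly, of a program of that order.*

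In part (b), the surrogate may be chosen with full knowledge of the model. The bound therefore applies to every estimator and every amount of training data.

To state the resulting formula, take graphs $G_N$ of bounded degree and any scale $k_N\ge\log N$. Put $k_N^{(a)}=\lceil k_N(\log k_N)^a\rceil$ for integers $a\ge0$, and define

$$\omega_*:=\sup_{\delta>0}\ \inf_a\ \limsup_{N\to\infty}\ \omega(G_N;k_N^{(a)},\delta).$$

**Corollary 1.** *With the inner supremum taken over models on $G_N$ with $m$ states,*

$$\sup_m\ \inf_a\ \limsup_{N\to\infty}\ \sup_{\text{models}}\ \inf_{\text{size}(B)\le\exp k_N^{(a)}}\mathcal I(B)\;=\;\Gamma\,\omega_* .$$

*This value is zero if and only if, for every $\varepsilon>0$, there is an $a$ such that every sufficiently large $G_N$ can be cut into pieces of at most $k_N^{(a)}$ nodes by removing at most $\varepsilon N$ edges.*

**Examples:** Grids of any fixed dimension and bounded-degree planar graphs [6] can be cut into pieces of constant size. So can the graph that motivates [2], a quadtree with edges added between neighbours at each scale. Indeed, a subtree of height $i$ has on the order of $4^i$ nodes and $O(2^i)$ outgoing edges. On these graphs, for fixed $m$, loss $\varepsilon$ is achieved with linear-time prediction and a sample size independent of $N$ and of the couplings.

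On an expander, the loss remains $\Gamma-\varepsilon$ up to size $\exp(cN/\log^2N)$. A grid joined by $o(N)$ edges to an expander on $pN$ nodes has $\omega_*=p$ at the scale $k_N=\log N$, so every intermediate value occurs.

Part (b) also applies to the cumulant generating function itself, whose loss is zero. If $\Gamma\omega>\varepsilon$, then no program of the stated order approximates $h\mapsto A(\theta+h)$ to within $cN$.

## V. PROOFS

### A. The upper bound

Let $\lambda=\alpha^2/(1-\alpha^2)$, and let $\mathrm{mmse}(Z_P\mid\cdot)$ be the total minimum error on a set $P$ of nodes. The identity of Guo, Shamai and Verdú [15] states that $\frac{d}{d\lambda}I(Z_P;Y_P)=\frac12\mathrm{mmse}(Z_P\mid Y_P)$. Apply it with and without conditioning on a discrete variable $S$ that is independent of $W$. The two mutual informations differ by $I(S;Y_P)$, so

$$\int_0^\infty\big[\mathrm{mmse}(Z_P\mid Y_P)-\mathrm{mmse}(Z_P\mid Y_P,S)\big]\,d\lambda\le2\,\mathrm{Ent}(S),\tag{3}$$

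where $\mathrm{Ent}$ is Shannon entropy. Also, if $0\le e\le C$ and $\int e\,d\lambda\le D$, then

$$\int_0^1e\,d\alpha\le C\sqrt D.\tag{4}$$

To see this, use $d\lambda/d\alpha\ge2\alpha$ and split the integral at $\min\{1,\sqrt D\}$.

*Proof of Theorem 1(a).* There are three sources of error.

First, we use $q_P$ in place of the true law $p_P$ of $\xi_P$. By Verdú's identity [16], the additional error caused by a mismatched prior integrates over $\lambda$ to twice the relative entropy between the priors. By data processing, this is at most $2D(p_P\|q_P)$. Since $\mathbb E[1/(1+\mathrm{Bin}(n,p))]\le1/((n+1)p)$,

$$\mathbb E\,D(p_P\|q_P)\le\log\sum_a\mathbb E\frac{p_P(a)^2}{q_P(a)}\le\log\frac{n+K^k}{n+1}\le\frac{K^k}{n}.$$

Second, a block $P$ removed in Step 1 uses only $Y_P$. Let $\partial P$ be its set of outside neighbours. The Markov property gives

$$\mathrm{mmse}(Z_P\mid Y_P,X_{\partial P})=\mathrm{mmse}(Z_P\mid Y,X_{\partial P})\le\mathrm{mmse}(Z_P\mid Y).$$

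By (3), the resulting loss integrates over $\lambda$ to at most $2|\partial P|\log m$. The removals cut at most $\delta N$ edges in all, so $\sum_P|\partial P|\le2\delta N$ over the removed blocks.

Third, a remaining node $v$ uses only $Y_v$. This loses at most $g(\pi_v,\alpha)$, where $\pi_v$ is the law of $\xi_v$. The remaining set is $(k,\delta)$-expanding, so it has at most $\omega N$ nodes.

Dividing by $N$ and applying (4) to the first two errors proves the claim. ∎

### B. A hard model on any expanding set

Local parities on a specially chosen expander are a classical source of bounded independence [17]. We need them on a prescribed graph whose expansion may be very weak.

**Lemma 1.** *Given $\Delta,\delta$ and positive integers $\ell,a$, there are $m,\beta,k_0$ and $c_1>0$ with the following property. Suppose that $k\ge k_0$ and that $U$ is $(k,\delta)$-expanding. Then there are a Markov random field on $G$, with $m$ states and potentials bounded by $\beta$, and a map from each state $X_v$ to an output $x_v\in\{\pm1\}^\ell$, such that:*

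*(i) the $\ell N$ output signs are $\lfloor c_1k\rfloor$-wise independent;*

*(ii) $\mathrm{Ent}\big((x_v)_{v\in U}\big)\le N/a$.*

*Proof.* We work in the graph induced on $U$. Each of its components has more than $k$ nodes, and we may assume $k\ge a$. Partition $U$ into connected *cells* of between $a$ and $2\Delta a$ nodes. To do so, repeatedly cut a minimal subtree with at least $a$ nodes from a rooted spanning tree, and merge any remainder into an adjacent cell.

Say that $v$ *sees* a cell if it lies within distance $\rho$ of that cell, where $\rho$ is chosen below. Put $\Lambda=(1+\delta/\Delta)^\rho$ and $t=\lfloor k/\Lambda\rfloor$. A set $S$ with $|S|\le k$ has at least $\delta|S|/\Delta$ outside neighbours. Hence, if $|S|\le t$, its $\rho$-neighbourhood has at least $\Lambda|S|$ nodes, and $S$ sees at least $\Lambda|S|/(2\Delta a)$ cells.

For each $v\in U$ and $i\le\ell$, independently choose a uniformly random subset of the cells seen by $v$. Call this subset the *row* $(v,i)$. We claim that, with positive probability, no nonempty family of at most $t$ rows sums to zero modulo 2.

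Call two rows adjacent if their nodes see a common cell. Each row has at most $D=2a\ell\Delta^{2\rho+3}$ neighbours. If a family sums to zero, so does each of its connected components, so it suffices to treat connected families. A family $T$ of $j\le t$ rows involves at least $j/\ell$ nodes. It therefore sums to zero with probability at most $p^j$, where

$$p=2^{-\Lambda/(2\Delta a\ell)}.$$

Now $\Lambda$ grows exponentially in $\rho$, while $\log D$ grows linearly. We can thus fix $\rho$, independently of $G$ and $k$, so that $p\le1/(100D)$.

Put $u_T=(2p)^{|T|}$. A given row lies in at most $(eD)^j$ connected families of size $j$. So the sum of $u_T$ over the connected families containing it is less than $1/2$, and

$$u_T\prod_{T'\cap T\ne\emptyset}(1-u_{T'})\ge u_T\,2^{-|T|}=p^{|T|}.$$

The event that $T$ sums to zero depends only on the rows in $T$. The last display is therefore the hypothesis of the general Lovász local lemma [18], and the claim follows. Fix such rows.

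Let $v\in U$ hold a sign $X_{v,A}$ for each cell $A$ that it sees. Give these signs the law proportional to

$$\exp\Big\{\beta_0\sum_A\ \sum_{(u,v)\in E:\ u,v\text{ see }A}X_{u,A}X_{v,A}\Big\}.$$

Define $x_{v,i}$ as the product of $X_{v,A}$ over the cells $A$ in row $(v,i)$. Nodes outside $U$ hold independent uniform outputs.

The law is invariant under flipping all signs that belong to one cell. By the claim, any nonempty product of at most $t$ outputs changes sign under such a flip, or under flipping an output outside $U$. Its mean is therefore zero, which proves (i) with $c_1=1/\Lambda$.

The signs belonging to one cell form a ferromagnetic Ising model on a connected graph of bounded size. Its entropy tends to $\log2$ as $\beta_0\to\infty$, so it is at most $1$ for a suitable constant $\beta_0$. There are at most $N/a$ cells, which proves (ii).

Finally, pad the states with unused signs so that all nodes have the same number $m$ of states. Once $t\ge\ell$, the rows at each node are linearly independent. The states can then be relabelled so that the output map is the same at all nodes. ∎

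### C. The lower bound

Fix a map from $\{\pm1\}^\ell$ to components, and let $\xi_v$ be the image of $x_v$. Let $\pi$ be the law of $\xi_v$ when $x_v$ is uniform. The next lemma passes from the values of a surrogate to its predictions.

**Lemma 2.** *Let $\kappa\in(0,1)$, and let the surrogate $B$ be within $\kappa^2N$ of a program of order $r$. Suppose that the law of $x$ satisfies the hypothesis of Proposition 1 with $\kappa^2$ in place of $\kappa$, and with $t\ge\ell$. Then*

$$\mathrm{MSE}_B(\alpha)\ge\mathrm{MSE}_\pi(\alpha)-C\kappa/\alpha .$$

*Proof.* Put $\phi_v=z_{\xi_v}(Y_v)-z_\pi(Y_v)$. Then $\mathbb E[\phi_v\mid Y_v]=0$ and $|\phi_v|\le C(1+|Y_v|)$. The residual $Z_v-z_{\xi_v}(Y_v)$ is orthogonal to all functions of $(\xi,Y)$. Expanding the square and using (1) gives

$$N(\mathrm{MSE}_\pi-\mathrm{MSE}_B)\le2\sum_v\mathbb E[\phi_v\hat z_v]=\frac{2(1-\alpha^2)}{\alpha}\,\mathbb E\sum_v\phi_v\langle\tau_v,\gamma'(Y_v)\rangle .$$

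Let $h^\kappa_v=\gamma(Y_v)+\kappa\phi_v\gamma'(Y_v)$ and $h_v^0=\gamma(Y_v)$. By convexity, the last sum is at most $[B(h^\kappa)-B(h^0)]/\kappa$. It remains to show that

$$\mathbb E\big[B(h^\kappa)-B(h^0)\big]\le C\kappa^2N.\tag{5}$$

Write $Y_v=\alpha\nu_{\xi_v}+(\alpha^2\sigma_{\xi_v}^2+1-\alpha^2)^{1/2}\tilde W_v$, where $\tilde W$ is standard Gaussian and independent of $x$. Given $\tilde W$, both $h^\kappa_v$ and $h^0_v$ are functions of $x_v$ bounded by $C(1+\tilde W_v^2)$. By Proposition 1, replacing the law of $x$ by the uniform law changes the left side of (5) by at most $C\kappa^2N$.

We may thus assume that the nodes are independent. Change $h^0_v$ to $h^\kappa_v$ one node at a time, conditioning on all other nodes. Then $B$ restricts to a convex function $f$ on $\mathbb R^K$ whose subgradients are probability vectors. We drop the subscript $v$.

Since $\gamma$ is quadratic, $|f(h^\kappa)-f(\gamma(Y+\kappa\phi))|\le C\kappa^2\phi^2$. The function $f\circ\gamma$ is a supremum of quadratics with bounded second derivatives. Hence $\psi(y)=f(\gamma(y))+Cy^2$ is convex for a suitable $C$, and its right derivative satisfies $|\psi'(y)|\le C(1+|y|)$. Using $\mathbb E[\phi\mid Y]=0$, we obtain

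$$\mathbb E\big[f(\gamma(Y+\kappa\phi))-f(\gamma(Y))\big]\le\mathbb E\big[\psi(Y+\kappa\phi)-\psi(Y)\big]\le\kappa\,\mathbb E\,\phi\big[\psi'(Y+\kappa\phi)-\psi'(Y)\big].$$

When $Y\in[i,i+1]$, we have $|\phi|\le b_i:=C(2+|i|)$. As $\psi'$ is nondecreasing, this interval contributes to the last expectation at most

$$Ce^{-i^2/C}\,b_i\int_i^{i+1}\big[\psi'(y+\kappa b_i)-\psi'(y-\kappa b_i)\big]dy\le C\kappa\,b_i^3e^{-i^2/C}.$$

Summing over $i\in\mathbb Z$ shows that each node contributes at most $C\kappa^2$. This proves (5). ∎

*Proof of Theorem 1(b).* Let $U$ attain $\omega=\omega(G;k,\delta)$. We may assume that $\omega>0$, and so $N>k$. Choose $\ell$ and the map to components so that $\int g(\pi,\alpha)\,d\alpha\ge\Gamma-\varepsilon/3$. Take the model of Lemma 1.

On $U$, knowing $\xi_U$ gives error $\mathrm{MSE}_\pi-g$ per node. Outside $U$, the Bayes error is at most $\mathrm{MSE}_\pi$ per node. Applying (3) with $P=U$ and $S=\xi_U$, and then (4), yields

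$$\int_0^1(\mathrm{MSE}_\pi-\mathrm{MSE}_*)\,d\alpha\ge\omega(\Gamma-\varepsilon/3)-C/\sqrt a .$$

Fix $a$ so that the last term is at most $\varepsilon/3$.

Given $\kappa$, choose $c\le\kappa^2$ small and then $k_0\ge1/c$ large. Lemma 2 then applies to every surrogate in the statement, because $t=\lfloor c_1k\rfloor$. Use that lemma for $\alpha\ge\sqrt\kappa$, and the bound $\mathrm{MSE}_\pi\le C$ for smaller $\alpha$. This gives

$$\int_0^1(\mathrm{MSE}_B-\mathrm{MSE}_\pi)\,d\alpha\ge-C\sqrt\kappa .$$

Taking $C\sqrt\kappa\le\varepsilon/3$ and adding the two displays completes the proof. ∎

*Proof of Corollary 1.* Blocks of size $k_N^{(a)}$ give a surrogate of size at most $\exp k_N^{(a+1)}$ for large $N$. The upper bound follows from part (a), with $n\to\infty$ and then $\delta\to0$ for each fixed $m$. The lower bound follows from part (b) with $k=k_N^{(a+3)}$, since $m$ there does not depend on $k$.

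For the last assertion, suppose that removing $\varepsilon N$ edges leaves pieces of size at most $k$. Applying expansion to the intersection of $U$ with each piece gives $\omega\le2\varepsilon/\delta$. Conversely, Step 1 of the algorithm produces such pieces by removing at most $(\delta+\Delta\omega)N$ edges. ∎

### D. Proof of Proposition 1

Notation in this subsection is local. For a matrix-valued function $H$ on a discrete cube, put $\|H\|_p^p=\mathbb E_0\operatorname{tr}(H^*H)^{p/2}$. Let $P_s$ multiply the Fourier coefficient $\hat H(S)$ by $e^{-s|S|}$. Equivalently, $P_s$ averages over resampling each coordinate with probability $1-e^{-s}$. We use the Riesz–Thorin and Stein interpolation theorems for these Schatten norms [19].

**Lemma 3.** *For each $\theta\in(0,1/2]$ there is a constant $C_\theta$ with the following property. For every $J\ge2$ and every PSD-valued function $R$, there is a PSD-valued polynomial $Q$ of degree at most $C_\theta J\log^2J$ such that*

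$$\|P_{2\theta}R-Q\|_2\le e^{-J}\|R\|_2 .$$

*Proof.* We split $P_\theta R$ into a part close to a low-degree square and PSD remainders of smaller norm. We then repeat the splitting on the remainders.

*Step 1: a decomposition.* Let $H=R^{1/2}$ and $p(s)=1-e^{-2s}$. Let $\partial_TH$ be the mixed partial derivative of the multilinear extension of $H$. Define

$$\Psi_n(s)=p(s)^n\sum_{|T|=n}(P_s\partial_TH)^*(P_s\partial_TH).$$

Expanding $H$ about the mean of the resampled point gives $P_s(H^*H)=\sum_n\Psi_n(s)$. Applying this identity to each $P_s\partial_TH$ gives, for $s'>s$ and $q=p(s)/p(s')$,

$$P_{s'-s}\Psi_n(s)=\sum_{n'\ge n}\binom{n'}{n}q^n(1-q)^{n'-n}\,\Psi_{n'}(s').\tag{6}$$

Consider $j$ particles with independent exponential lifetimes of rate 2. Let $D(s)\sim\mathrm{Bin}(j,p(s))$ count the deaths by time $s$. For an event $\mathcal A$ determined by $D$ up to time $s$, the number $c_n=\Pr_j[\mathcal A\mid D(s)=n]$ does not depend on $j\ge n$. Put

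$$\Phi_s(\mathcal A)=\sum_nc_n\Psi_n(s).$$

This function is PSD-valued and additive in $\mathcal A$, and it equals $P_sR$ for the sure event. By (6), $P_{s'-s}\Phi_s(\mathcal A)=\Phi_{s'}(\mathcal A)$.

We have $\Phi_s(\mathcal A)=V^*V$, where $V$ stacks the matrices $(c_{|T|}p(s)^{|T|})^{1/2}P_s\partial_TH$. The linear map $H\mapsto V$ has norm at most 1 on $L^\infty$, since $V^*V\preceq P_s(H^*H)$. By Parseval's identity,

$$\|V\|_2^2=\sum_S\Pr\nolimits_{|S|}[\mathcal A]\,\|\hat H(S)\|_F^2 .$$

Interpolating to $L^4$ gives

$$\|\Phi_s(\mathcal A)\|_2=\|V\|_4^2\le\big(\sup_j\Pr\nolimits_j[\mathcal A]\big)^{1/2}\|R\|_2.\tag{7}$$

*Step 2: the remainders.* Choose $I$ with $8J\le2^I<16J$, and put $\eta=\theta2^{-I}$ and $s_i=2^i\eta$. For $0\le i\le I$, say that test $i$ is passed if

$$D(s_i)\le64\,i^2p(s_i)/\eta .$$

Let $\mathcal A_i$ be the event that test $i$ is the first to fail, and let $\mathcal A_*$ be the event that all tests pass. With $R_i=\Phi_{s_i}(\mathcal A_i)$,

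$$P_\theta R=\Phi_\theta(\mathcal A_*)+\sum_{i=0}^IP_{\theta-s_i}R_i.\tag{8}$$

The first remainder is $R_0=P_\eta R-(P_\eta H)^2$. At each point it equals $\frac12\mathbb E(H'-H'')^2$, where $H'$ and $H''$ are the values of $H$ at two independent resamplings of that point. Since $-H''\preceq H'-H''\preceq H'$, monotonicity of eigenvalues gives $\operatorname{tr}(H'-H'')^4\le\operatorname{tr}H'^4+\operatorname{tr}H''^4$. Jensen's inequality now yields

$$\|R_0\|_2\le2^{-1/2}\|R\|_2.\tag{9}$$

For a binomial variable $D$ with mean $b$, Chernoff's bound shows that each of the events $\sqrt D\ge\sqrt b+u$ and $\sqrt D\le\sqrt b-u$ has probability at most $e^{-u^2}$. Let $i\ge1$. If $\sqrt{j\eta}\ge8i-4$, apply this to passing test $i-1$. Otherwise, apply it to failing test $i$. Since $p(s)\ge s$ for $s\le1/2$, in both cases $\Pr_j[\mathcal A_i]\le e^{-8\cdot2^i}$. By (7),

$$\|R_i\|_2\le e^{-4\cdot2^i}\|R\|_2.\tag{10}$$

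*Step 3: the main part.* For the event $\mathcal A_*$, we have $c_n=0$ when $n>n_0:=128I^22^I$. Write $\Phi_\theta(\mathcal A_*)=V^*V$ as in Step 1. Then $V=P_{\theta/2}\tilde V$, where $\tilde V$ has the same weights as $V$ but has $P_{\theta/2}$ in place of $P_\theta$. Since $p(\theta)\le2p(\theta/2)$, we have $\tilde V^*\tilde V\preceq2^{n_0}P_{\theta/2}R$. Thus $\|\tilde V\|_4\le2^{n_0/2}\|H\|_4$.

We approximate $V$ by a conformal-mapping argument of the kind used in [20]. Let $T_z$ multiply the coefficient at $S$ by $z^{|S|}$. The operator $T_{\tanh\zeta}$ is a contraction on $L^\infty$ for real $\zeta$, and on $L^2$ for $|\operatorname{Im}\zeta|\le\pi/4$. By Stein interpolation, it is a contraction on $L^4$ for $|\operatorname{Im}\zeta|\le\pi/8$. Hence $T_{\varphi(w)}$ is a contraction on $L^4$ for all $|w|<1$, where $\varphi(w)=\tanh(\frac12\operatorname{artanh}w)$.

Expand $T_{\varphi(w)}\tilde V=\sum_jw^jV_j$. Each $V_j$ has degree at most $j$, because $\varphi(0)=0$. Cauchy's estimate gives $\|V_j\|_4\le\|\tilde V\|_4$. The series equals $V$ at $w_0=1/\cosh(\theta/2)<1$. Truncating it at $d=O_\theta(I^22^I)$ therefore gives a polynomial $V'$ of degree at most $d$ with

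$$\|V-V'\|_4\le\tfrac13\varepsilon_0\|H\|_4,\qquad\varepsilon_0:=e^{-2^I}.$$

Since $\|V\|_4\le\|H\|_4$, Hölder's inequality gives

$$\|\Phi_\theta(\mathcal A_*)-V'^*V'\|_2\le\varepsilon_0\|R\|_2.\tag{11}$$

*Step 4: iteration.* The PSD-valued polynomials of degree at most $2d$ form a convex cone that is preserved by every $P_s$. For an integer $q\ge0$, let $e_q$ be the supremum of the $L^2$ distance from $P_{q\eta}R$ to this cone, over PSD-valued $R$ with $\|R\|_2\le1$. Clearly $e_q\le1$. For $q\ge2^I$, equations (8)–(11) give

$$e_q\le\varepsilon_0+2^{-1/2}e_{q-1}+\sum_{i=1}^Ie^{-4\cdot2^i}e_{q-2^i}.$$

The coefficients of the terms $e_{q-2^i}$, $0\le i\le I$, sum to less than $3/4$. Weighted by $e^{2^i/4}$, they sum to less than 1. By induction, $e_q\le4\varepsilon_0+e^{-(q-2^I)/4}$. At $q=2^{I+1}$ this is at most $4e^{-8J}+e^{-2J}<e^{-J}$, as required. ∎

*Proof of Proposition 1.* Let $w=\sum_vw_v$, which we may assume is positive. Put $\theta=\kappa/(8\ell)$ and $\bar h=P_{2\theta}h$. Then $\|\bar h_v-h_v\|_\infty\le\kappa w_v/2$, so

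$$|F(\bar h(x))-F(h(x))|\le\kappa w/2.\tag{12}$$

For each point $y$ of the cube, choose $M_y\in\mathcal S$ attaining $F(\bar h(y))$ in (2) up to an error $\epsilon<w$, which we let tend to zero at the end. Consider

$$s(x,y)=F(h(x))-a(M_y)-\langle\tau(M_y),h(x)\rangle\in[0,5w].$$

For fixed $x$, this is the value at $M_y$ of an affine function that is nonnegative on $\mathcal S$. Restrict to the smallest face of the PSD cone that contains $\mathcal S$, where strong duality holds. This gives the standard factorization [21]

$$s(x,y)=\operatorname{tr}R(x)S(y),$$

with PSD factors of order at most $r+1$.

We rescale the factors in the manner of [22]. On the span of the ranges of the $R(x)$, take the convex combination $\bar R$ of the $R(x)$ with the largest determinant. Optimality gives $\operatorname{tr}\bar R^{-1}R(x)\le r+1$ for all $x$. After a congruence that makes $\bar R=I$, we have $\operatorname{tr}R(x)\le r+1$ and $\operatorname{tr}S(y)\le5w$.

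Put $J=\log(10(r+1)/\kappa)$. Let $d$ be the larger of $\ell$ and the degree in Lemma 3, and choose $C'$ so that $t\ge2d$. Let $T$ be $P_{2\theta}$ followed by truncation to degree $d$.

By Lemma 3, $TR$ is a PSD-valued function plus an error of degree at most $d$ and $L^2$ norm at most $e^{-J}(r+1)$. The squared Frobenius norm of this error is a polynomial of degree at most $2d$, so the error has the same norm under $\mu$. The same argument applies to $S$. By the Cauchy–Schwarz inequality,

$$\mathbb E_\mu\operatorname{tr}[(TR)S]\ge-\kappa w/2,\qquad\mathbb E_\mu\operatorname{tr}[R\,(TS)]\ge-\kappa w/2.\tag{13}$$

Apply $T$ to $s$ in the variable $x$, set $x=y$, and average over $\mu$. We have $Th=\bar h$ and $\mathbb E_\mu T(F\circ h)=\mathbb E_0F(h)$. The first inequality in (13) therefore gives

$$\mathbb E_0F(h)-\mathbb E_\mu F(\bar h)\ge-\kappa w/2-\epsilon .$$

Now apply $T$ in the variable $y$ instead, regarding $a$ and $\tau$ as functions of $y$. The polynomial $Ta+\langle T\tau,h\rangle$ has degree at most $d+\ell\le t$, so its mean under $\mu$ equals its uniform mean. As $T$ is self-adjoint and preserves means, this is $\mathbb E_0[a+\langle\tau,\bar h\rangle]\ge\mathbb E_0F(\bar h)-\epsilon$. The second inequality in (13) gives

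$$\mathbb E_\mu F(h)-\mathbb E_0F(\bar h)\ge-\kappa w/2-\epsilon .$$

Combining the last two displays with (12) and letting $\epsilon\to0$ completes the proof. ∎

## VI. CONCLUSION

On bounded-degree graphs, the worst-case price of a convex surrogate is the value of one mixture label times the fraction of the graph that expands. Cutting the graph into blocks and fitting a deliberately wrong model attains this price. No tighter relaxation or better estimator improves on it without a substantially larger size.

The result has three limitations. The two size bounds differ by a factor of order $\log^2k$ in the exponent. The loss is averaged over the SNR, so exceptional noise levels are not controlled. The hard models use a large constant number of states, and the corresponding formula for binary fields remains open.
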